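# Window Search in Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In window search, every point has a numeric label, and a query asks for its nearest neighbor among the points with labels in a given interval. The window search tree of Engels et al. builds an index at every node of a tree over the labels, and pays a logarithmic factor in both memory and time. We show that the memory factor can be removed in the two classical settings where unfiltered search takes linear space and logarithmic time. For *exact* search in the plane, we obtain $O(N)$ space and $O(\log^{1+\eta}N)$ query time for any fixed $\eta>0$. To our knowledge, linear space previously required polynomial query time. For $(1+\varepsilon)$-approximate search in doubling metrics, one linear-space index answers every window as fast, asymptotically, as an index built for that window alone. In arbitrary metrics, we remove the memory factor for inverted files with short candidate lists, and we prove that it cannot be removed for general indices. All results hold for adversarial labels.

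## 1 Introduction

Nearest neighbor queries often come with a range condition, such as an interval of dates or prices. Engels et al. (2024) call this problem *window search*. Their $\beta$-window search tree (WST) places a nearest neighbor index at each node of a $\beta$-ary tree over the labels, so each point is indexed about $\log_\beta N$ times. In their experiments the binary tree takes 3 to 8 times the memory of one index, and raising $\beta$ saves memory at the expense of speed. We ask whether this tradeoff belongs to the problem or only to the tree.

When the index at each node is a sorted list, the tree can be compressed to linear space (Chazelle, 1988), because a subset inherits its order from the whole set. Nearest neighbor indices are not inherited in this way. The Voronoi diagram of a subset can look nothing like that of the whole set, and the labels may select the subsets adversarially.

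Our contributions are as follows.

1. **Exact search (Theorem 5.4).** Our main result is a compressed WST for Voronoi diagrams. It solves exact planar window search, and windowed maximum inner product search in $\mathbb R^3$, with $O(N)$ words and $O(\log^{1+\eta}N)$ query time. One geometric lemma (Lemma 5.1) yields both the compression and the speedup over the uncompressed tree.
2. **Doubling metrics (Theorem 5.5).** In the setting analyzed by Engels et al., we answer $(1+\varepsilon)$-approximate queries with $2^{O(\delta)}N$ words in time $2^{O(\delta)}\log w+\varepsilon^{-O(\delta)}$. Here $\delta$ is the doubling dimension and $w$ is the number of points in the window.
3. **Arbitrary metrics (Theorems 5.6 and 5.7).** A WST of inverted files with small routers and polylogarithmic candidate lists compresses to the size of one file, up to a constant, with polylogarithmic slowdown. For general indices, no data structure improves on the WST's tradeoff between memory and distance evaluations.

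**Table 1.** Asymptotic bounds for constant $\delta,\varepsilon,\eta$. The aspect ratio is $\Phi$. Bounds in terms of $w$ assume that the window is given by ranks.

| Problem | Structure | Words | Query time |
|---|---|---|---|
| Exact, planar | Binary tree of Voronoi diagrams | $N\log N$ | $\log^2N$ |
| | The same, with polynomial fan-out | $N$ | $N^{\eta}$ |
| | Via Iacono and Nekrich (2025) | $N\log^{2+\eta}N$ | $\log N$ |
| | **Theorem 5.4** | $N$ | $\log^{1+\eta}N$ |
| | **Theorem 5.4** | $N\log\log N$ | $\log N(\log\log N)^2$ |
| Approximate, doubling | Engels et al. (2024) | $N\log N\log\Phi$ | $\log N\log^2\Phi$ |
| | Bannister et al. (2014), $\mathbb R^d$ only | $N\log N$ | $\log w$ |
| | **Theorem 5.5** | $N$ | $\log w$ |

## 2 Related Work

**Window search.** Adding a range restriction by means of a tree goes back to Bentley (1979). Bannister et al. (2014) study time-windowed approximate nearest neighbors in fixed Euclidean dimension. They use successor queries in spatial orderings, as we do in Section 4.3. Recent graph indices reduce the overhead of the WST in practice (Shen et al., 2026; Zou et al., 2026). The size bound of Zou et al. retains a logarithmic factor over the unfiltered graph.

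**Compressed range trees.** Chazelle (1988) and Chan et al. (2011) recover the identity of a point by following short pointers down a tree, and we use their schedule of increasing strides. The closest work to our main theorem is that of Nekrich (2020). He adds a range restriction to three-dimensional *dominance* queries, with linear space and $O(\log^{1+\eta}N)$ time for emptiness. We take from him the idea of naming a point by its position in a cell of a shallow cutting. His proof uses the transitivity of dominance: a data point in a shallow cell is itself a shallow location. Nearest neighbor search has no such property, and passing naively from a node to its child inflates the cells by a constant factor per level. Lemma 5.1 overcomes this obstacle.

**Searching many Voronoi diagrams.** Iacono and Nekrich (2025) answer planar nearest neighbor queries on prefixes in $O(\log N)$ time and $O(N\log^{1+\eta}N)$ space. A further logarithmic factor in space gives windows. Like them, we abandon a subset once it cannot contain the answer. Afshani et al. (2025) accelerate iterated search in lower envelopes. Both works store the searched sets explicitly.

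**Doubling metrics.** Har-Peled and Mendel (2006) solve unfiltered search with $2^{O(\delta)}N$ space and $2^{O(\delta)}\log N+\varepsilon^{-O(\delta)}$ query time. Section 4.3 adapts their tools: ring separators, greedy nets, and refinement of a coarse estimate. Its overlapping segments are the super postfiltering cover of Engels et al., with doubly exponential lengths.

## 3 Definitions

Sort the dataset $D$ by label and identify its $N$ points with their ranks $[N]=\{1,\dots,N\}$. Two binary searches turn a label interval into an interval $W$ of ranks, which we assume is nonempty. Logarithms are to base 2, and $L=\lceil\log N\rceil$.

**Definition 3.1 (Window search).** Given $q$ and $W$, let $q^*$ be a point of $W$ nearest to $q$, and let $r^*=d(q,q^*)$. A $c$-approximate answer is a point of $W$ within distance $cr^*$ of $q$. Exact search is the case $c=1$.

We work on a RAM with $\Theta(\log N)$-bit words. A real number counts as one word and is used only in arithmetic and comparisons. All of our structures are static and can be built in polynomial time.

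**Definition 3.2 (Blocks).** Fix an integer $\beta\ge2$. An *aligned interval of height $h$* is a set of integers $(j\beta^h,(j+1)\beta^h]$. It is a *block* if it lies in $[N]$. Blocks have height at most $H=\lfloor\log_\beta N\rfloor$.

**Definition 3.3 (Doubling dimension).** The dataset has doubling dimension at most $\delta\ge1$ if each of its subsets can be split into at most $2^\delta$ sets of at most half the diameter. This agrees with the definition by balls up to a constant factor. It gives the *packing bound*: for $a\ge1$, a subset of diameter at most $as$ with pairwise distances at least $s$ has at most $(4a)^\delta$ points.

**From points to planes.** The point $x\in\mathbb R^2$ nearest to $q$ maximizes the inner product of $(x_1,x_2,\|x\|^2)$ with $(2q_1,2q_2,-1)$. It therefore suffices to treat maximum inner product search in $\mathbb R^3$. After scaling, a nonzero query lies on one of the eight faces of the unit $\ell_1$ ball, and we build one structure per face. On a face, the negated inner product with a data point is an affine function of the query.

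So in the exact problem the data are nonvertical planes in $\mathbb R^3$. The query $q$ lies in a fixed triangle $\mathcal T$, and we want a plane of $W$ that is lowest at $q$. We assume general position, which symbolic perturbation provides.

The *winner* of a set $X$ at $q$ is its lowest plane there, with ties broken by rank. A plane is *active* in $X$ if it wins somewhere in $\mathcal T$. A winner of $X$ at $q$ is also the winner at $q$ of every subset that contains it.

**Definition 3.4 (Shallow cutting).** A *cell* $\Delta$ is the set of points on or below a nonvertical triangle, called its *ceiling*. The projection of the ceiling is its *base*. Its *conflict list* $K(\Delta)$ consists of the planes of $X$ that meet it, or equivalently that pass on or below a ceiling vertex. A *$k$-shallow cutting* $\mathcal C(X,k)$ is a set of $O(1+|X|/k)$ cells such that:

- the bases tile $\mathcal T$;
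- every point over $\mathcal T$ with at most $k$ planes of $X$ strictly below it lies in a cell;
- every conflict list has size at most $Ck$, for an absolute constant $C$.

For $|X|\le k$ we use a single cell whose conflict list is $X$. In every case the lists have total size $O(|X|)$. A cell contains the lower envelope over its base, so

$$q\text{ lies in the base of }\Delta\ \Longrightarrow\ \text{the winner of }X\text{ at }q\text{ is in }K(\Delta).\tag{1}$$

We use four published results.

- **(F1)** Shallow cuttings exist and can be computed in polynomial time (Matoušek, 1992; Chan and Tsakalidis, 2016). We clip their prisms to $\mathcal T$ and triangulate.
- **(F2)** Among $m$ points in $\mathbb R^3$, closed halfspaces cut off $O(mt^2)$ distinct subsets of size at most $t$ (Clarkson and Shor, 1989). This includes repeated or degenerate points, since a small perturbation preserves every such subset.
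- **(F3)** A planar straight-line subdivision of size $m$ has an $O(m)$-size point location structure with $O(\log m)$ query time. It consists of triangles spanned by vertices of the subdivision and of a bounding triangle, with $O(1)$ pointers each (Kirkpatrick, 1983).
- **(F4)** A permutation of $[m]$ can be stored in $O(m\log m)$ bits so that, given a position and an interval of values, the first entry at or after that position with value in the interval is found in $O(\sqrt{\log m})$ time (Nekrich and Navarro, 2012). The same holds in the reverse direction.

## 4 Window Search Algorithms

Section 4.1 recalls the baseline. Section 4.2 describes our main structure, and Sections 4.3 and 4.4 treat doubling metrics and inverted files.

### 4.1 The Uncompressed Tree

A window is the disjoint union of at most $2\beta(H+1)$ maximal blocks. The WST stores an index for every block, queries the indices of these maximal blocks, and returns the best result.

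### 4.2 The Compressed Window Search Tree

We replace the index of each block by a shallow cutting with polylogarithmic conflict lists. The cells are few enough to store explicitly. Two difficulties remain: we cannot afford $\log N$ bits per list entry, and we cannot afford $\log N$ time per block to find the cell over $q$. Both are handled by *links*.

**Links.** Let $X'\subseteq X$, let $\mathcal C=\mathcal C(X,k)$ and $\mathcal C'=\mathcal C(X',k')$, and let $t\ge1$ be a threshold. A plane of $X'$ is *heavy* if it occurs in more than $t$ conflict lists of the two cuttings together, and *light* otherwise. Let $Y$ be the set of heavy planes. Cells $\Delta\in\mathcal C$ and $\Delta'\in\mathcal C'$ are *linked* if their lists share a light plane. The *link from $\mathcal C$ to $\mathcal C'$* stores:

1. the conflict lists of $\mathcal C(Y,Ck)$, called *heavy lists*, written out in full, each with a point location structure for its lower envelope;
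2. for each $\Delta\in\mathcal C$, pointers to three heavy lists that together contain $K(\Delta)\cap Y$;
3. for each $\Delta\in\mathcal C$, pointers to its linked cells, and a point location structure on their bases.

**Parameters.** Choose integers $2\le\beta,\rho\le L$ and let $J=1+\lfloor\log_\rho H\rfloor$. For an integer *stride* $g\ge1$, put

$$t(g)=(\beta^gL)^3,\qquad k(g)=t(g)^{10}.$$

Since $t(2g)\le t(g)^2$, we have

$$k(g)\ge t(2g)^5,\qquad \log k(g)=O(g\log\beta+\log L).\tag{2}$$

**Storing the blocks.** A *state* is a pair $(v,g)$, where $v$ is a block of height $h\ge1$ and $g\in\{1,\rho,\rho^2,\dots\}$ divides $h$. Its cutting is $\mathcal C(v,k(g))$. Each cell $\Delta$ of this cutting has a packed array with one *entry* for each plane of $K(\Delta)$ that is active in $v$. There are three cases.

- *Stop.* If $|v|\le k(g)$, each entry stores the offset of its plane in $v$.
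- *Promote.* Otherwise, if $\rho g$ divides $h$, we link the cutting to that of $(v,\rho g)$.
- *Descend.* Otherwise, we link it to the cutting of $(v',g)$ for each of the $\beta^g$ blocks $v'\subset v$ of height $h-g$. These are states, because $\beta^h>k(g)$ forces $h>g$.

All of these links use threshold $t(g)$.

In the last two cases, the entry of $\Delta$ for a plane $p$ forwards to another occurrence of $p$. Consider the link whose target block contains $p$. If $p$ is heavy, the entry forwards to $p$ in one of the three heavy lists of $\Delta$. If $p$ is light, it forwards to an entry for $p$ in the target cutting. Such an entry exists by (1), since $p$ is active in the target block, and its cell is linked to $\Delta$.

The cell $\Delta$ keeps a *directory* of the cells and heavy lists that its entries use. An entry stores only a directory slot and a position in the destination. To *decode* an entry, we follow these references until we reach an offset or a heavy list.

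Each cell of a state $(v,1)$ also has a *local index*. This is the structure (F3) for the lower envelope of its entries. It describes each vertex by the entry positions and the sides of $\mathcal T$ that define it, and it decodes entries whenever it needs coordinates.

**Finding the cells.** Let $g$ be a power of two. Among the blocks in $W$ whose height is divisible by $g$, take the maximal ones. Merge those that have the same height $h$ and lie in the same aligned interval of height $h+g$. This partitions $W$ into a set of intervals $\mathcal R_g(W)$. A *$g$-run* is an interval that occurs in $\mathcal R_g(W)$ for some $W$. If $G$ is the least power of two greater than $H$, then $\mathcal R_G(W)=\{W\}$.

For $2\le g\le G$, the *parts* of a $g$-run $U$ are the members of $\mathcal R_{g/2}(U)$. The parts of a 1-run are the blocks that were merged to form it. A $g$-run $U$ has the cutting $\mathcal C(U,k(g))$, and a block $v$ has the cutting $\mathcal C(v,k(1))$ from above. A run or block is *large* if its size exceeds the parameter of its cutting, and *small* otherwise.

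We store nothing for small runs. For each large run or block, we store its cells and a point location structure on their bases. A perfect hash table finds this record from the stride and endpoints. Finally, we link the cutting of each large $g$-run to the cutting of each of its large parts, with threshold $t(g)$.

**Querying the index.** The window $W$ is a small $G$-run, since $k(G)>N$. We call Algorithm 1 on it and return the lowest reported plane.

> **Algorithm 1.** Visit$(U,\Delta)$, where the base of $\Delta$ contains $q$.
>
> 1. If $U$ was reached as a part of a 1-run, report the result of the local index of $\Delta$ (or $U$ itself, if $|U|=1$) and return.
> 2. For each part $U'$ of $U$:
>    - **(a)** If $U'$ is small, visit it with its single cell.
>    - **(b)** Otherwise, if $U$ is small, locate $q$ in the whole cutting of $U'$, and visit $U'$ with the cell found.
>    - **(c)** Otherwise, use the link from $U$ to $U'$. Report the lowest plane at $q$ in each of the three heavy lists of $\Delta$. Then locate $q$ among the cells linked to $\Delta$. If some base contains $q$, visit $U'$ with one such cell. If none does, skip $U'$.

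### 4.3 Doubling Metrics

**Index construction.** Let $m_i=2^{2^i}$ for $i=0,1,\dots$, up to the first $m_i\ge N$. The *segments* of level $i$ are the nonempty sets $(jm_i,(j+2)m_i]\cap[N]$ for $j\ge0$. For each segment $S$, of size $m$, we store three structures.

1. *A ring tree.* An internal node holds a set $X\subseteq S$, a center $z\in X$, and two consecutive values $a<b$ among the distances from $z$ to $X$, with $b-a\ge a/(2m)$. Its inner child holds the points within distance $a$ of $z$, and its outer child holds the rest. Leaves hold $2^{O(\delta)}$ points. Only leaves list their points.
2. *The single-linkage order.* This is the leaf order of the merge tree of Kruskal's algorithm on $S$.
3. *A net tree.* Order $S$ by repeatedly taking the point farthest from those already taken. The *radius* $r(x)$ is that distance, and the first point has radius $\infty$. Let $P_s=\{x:r(x)>s\}$. The parent of $x$ is its nearest point in $P_{2r(x)}$. We store the tree in preorder, visiting children by increasing radius.

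Both orders have the structure (F4). Points $x\ne x'$ are *friends* if $d(x,x')\le10\min(r(x),r(x'))$, and each point lists its friends by distance.

For $x\in P_s$, the *cluster* $I_s(x)$ consists of its *center* $x$ and the subtrees of the children of $x$ that have radius at most $s$. It is an interval of the preorder. Let $A(s)$ be the set of clusters $I_s(x)$ with $d(q,x)\le5s$. The scale $s$ is *occupied* if some cluster of $A(s)$ meets $W$.

**Querying the index.** Choose a segment containing $W$ at the first level with $m_i\ge|W|$.

1. Descend the ring tree, going inward exactly when $d(q,z)\le(a+b)/2$. Let $p$ be the closest to $q$ among the centers and leaf points seen.
2. In the single-linkage order, find the first point of $W$ on each side of $p$, allowing $p$ itself. Let $y$ be the one closer to $q$, and let $R=d(q,y)$. If $R=0$, return $y$.
3. Compute $A(s_j)$ for $s_j=R/2^j$, from $j=0$ to the first $j$ with $2^j>99m^2$.
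4. By binary search, find $j$ such that $s_j$ is occupied and $s_{j+1}$ is not. Let $\sigma=s_{\max(0,j-4)}$.
5. Split the clusters of $A(\sigma)$ through $\lceil\log(256/\varepsilon)\rceil$ halvings of the scale. Take one point of $W$ from each resulting cluster that has one, and return the closest.

### 4.4 Tagged Inverted Files

An *inverted file with parameters $(\mu,k,\tau)$*, all at least 1, on a set $S$ has posting lists of total length at most $\mu|S|$. It also has a deterministic *router* which, given $q$, selects in time $\tau$ some lists of total length at most $k\le N$. The points in those lists are *retrieved*. We require the router and list headers to take $O(1+\mu|S|/\log N)$ words. Nothing is assumed about the distance function.

**Index construction.** Let $\beta=kL$, and suppose that every block of positive height has such a file. For each point $p$ and height $h$, draw an independent uniform *tag* $f_h(p)\in[\beta]$. In a block of height $h$, replace each occurrence of $p$ by

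$$\big(f_h(p),\ \text{the index of the child block containing }p,\ f_{h-1}(p)\big).$$

**Querying the index.** Here the query itself does the decoding. In each maximal block of $W$, all retrieved entries are *live*. The last two fields of a live entry form a *request* (child, tag). We proceed one height at a time and remove duplicate requests. For each request, we run the child's router on $q$, and the retrieved entries whose first field equals the tag become live. A block of height zero is a single point, which we report. We return the closest reported point, or any point of $W$ if none is reported.

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Analysis of the Compressed Tree

The bases of two cuttings may cross each other many times. The key lemma says that, once a few heavy planes are set aside, very few pairs of cells share a plane.

**Lemma 5.1 (Linking).** *The three heavy lists required by a link always exist, and each cell of $\mathcal C$ is linked to at most $Ckt$ cells. If $|X|,k,k'\ge t^5$, then the link takes $O(|X|/t)$ words.*

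We apply it once to each half of the structure.

**Lemma 5.2.** *The states and local indices take $O(N(J+\log L/\log\beta))$ words. A local index is searched in $O(\rho J\log L)$ time.*

**Lemma 5.3.** *The structures for finding cells take $O(N)$ words. Algorithm 1 reports only planes of $W$, including one that is lowest at $q$. It searches $O(\beta H)$ local indices and otherwise takes $O(\beta H\log L)$ time.*

**Theorem 5.4 (Main theorem).** *For any fixed $\eta>0$, exact window search in the Euclidean plane, and windowed maximum inner product search in $\mathbb R^3$, can be solved with either*

- *$O(N)$ words and $O(\log^{1+\eta}N)$ worst-case query time, or*
- *$O(N\log\log N)$ words and $O(\log N(\log\log N)^2)$ worst-case query time.*

The inner product form also covers windowed farthest neighbors in the plane and windowed halfspace emptiness in $\mathbb R^3$. The $\kappa$ nearest neighbors in a window take at most $2\kappa-1$ queries: split the window at each reported rank, and keep the best point of every piece in a heap.

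### 5.2 Analysis for Doubling Metrics

**Theorem 5.5.** *Let $D$ have doubling dimension $\delta$. There is a deterministic index of $2^{O(\delta)}N$ words with the following guarantee. Given any $q$ in the ambient metric space, a rank interval of $w\ge2$ points, and $\varepsilon\in(0,1/2]$, it returns a $(1+\varepsilon)$-approximate answer using*

$$2^{O(\delta)}\log w+\varepsilon^{-O(\delta)}$$

*operations and distance evaluations.*

The space is the Har-Peled–Mendel bound for one unfiltered index on $D$. The time is their bound for an index built only on the window. Neither depends on the aspect ratio or on the labels.

### 5.3 Analysis for Arbitrary Metrics

**Theorem 5.6.** *Tagged inverted files take $O(\mu N)$ words and answer any fixed query in expected time $\tau(k\log N)^{O(1)}$. The answer is exact whenever $q^*$ is retrieved in every block of positive height that contains $q^*$ and lies in $W$. In particular, exact inverted files give exact window search.*

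Some restriction on the index is necessary. In the next theorem, the query algorithm is given the name of $q$ and the window. It may read its entire index, use randomness, and compute without limit. It may evaluate distances from $q$ to data points and between data points. The index can be any bit string.

**Theorem 5.7.** *Let $c\ge1$, let $T\ge2$ be an integer, let $\beta=(6T+6)^3$, and let $N=\beta^H$ with $1\le H\le\beta$. There is a family of finite metric spaces, on the same $N$ labeled data points and the same query points, such that:*

1. *In each space, every nonempty subset $S\subseteq D$ has an unfiltered $c$-approximate index with $O(|S|)$ words, $O(\log N)$ query time, and no distance evaluations.*
2. *Any structure for $c$-approximate window search on this family that makes at most $T$ distance evaluations and succeeds with probability at least $2/3$ needs $\Omega(N\log N/\log T)$ words.*

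When $T$ exceeds a suitable constant times $\log^2N$, the WST of fan-out $\lceil\sqrt T\rceil$ over the indices of part 1 meets this bound. The tradeoff of Engels et al. is therefore optimal for general indices in that range.

## 6 Conclusion

The logarithmic memory overhead of the window search tree is necessary for arbitrary indices. It can be removed for exact planar search, for approximate search in doubling metrics, and for inverted files with short candidate lists. Our results are asymptotic: the constants in Section 4.2 are large, and we have not implemented the structures. Two questions remain open here: whether exact planar window search admits linear space together with $O(\log N)$ query time, and whether linear space is compatible with fast updates.

## Appendix A: Proofs

### Proof of Lemma 5.1

Let $z$ be a ceiling vertex of $\Delta\in\mathcal C$. At most $Ck$ planes of $Y$ pass on or below $z$, so $z$ lies in a cell of $\mathcal C(Y,Ck)$. That cell contains the downward ray from $z$, so its list contains all of those planes. The three ceiling vertices give the three heavy lists.

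The list $K(\Delta)$ has at most $Ck$ planes, and each light plane is in at most $t$ lists. Hence $\Delta$ is linked to at most $Ckt$ cells.

The lists of $\mathcal C$ and $\mathcal C'$ have total size $O(|X|)$, so $|Y|=O(|X|/t)$. The heavy lists and their search structures therefore take $O(1+|X|/t)$ words.

It remains to count linked pairs. Let $Z$ be the multiset of ceiling vertices of both cuttings, with three separate vertices for each cell. If $|X|,k,k'\ge t^5$, then $|Z|=O(|X|/t^5)$. For a light plane $p$, let $Z_p$ be the set of vertices on or above $p$. Since $p\in X'\subseteq X$, it belongs to the list of a cell of either cutting exactly when that cell has a vertex in $Z_p$. Thus $|Z_p|\le3t$, and $Z_p$ determines the at most $t^2$ pairs that $p$ links.

By (F2), there are only $O(|Z|t^2)$ distinct sets $Z_p$. So there are $O(|Z|t^4)=O(|X|/t)$ linked pairs. The remaining storage is linear in the number of cells and linked pairs, by (F3). ∎

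### Proof of Lemma 5.2

*Words.* The number of states is at most $\sum_{h\ge1}hN/\beta^h=O(N)$, so we can afford $O(1)$ words for each.

A state $(v,g)$ that does not stop has $|v|>k(g)\ge t(g)^5$, and its target cuttings have parameter at least $k(g)$. By Lemma 5.1, its at most $\beta^g$ links take

$$O(\beta^g|v|/t(g))=O(|v|/L^3)$$

words. This also bounds its cell records and directories, since every directory pointer occurs in a link. Each rank lies in at most $H/g$ states of stride $g$, and so in at most $2H$ states. The total is $O(N)$ words.

*Packed entries.* A state $(v,g)$ has $O(|v|)$ entries. An offset takes $O(\log k(g))$ bits. So does a directory slot, since a directory has no more pointers than its cell has entries. So does a position in a heavy list, whose length is at most $C^2k(g)$, or in the target of a descent. A position in the target of a promotion takes $O(\log k(\rho g))$ bits, which we charge to the state $(v,\rho g)$.

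A local index has $O(1)$ fields of $O(\log k(1))$ bits per entry. By (2), summing over the $J$ strides gives

$$O\Big(N\sum_{g}\frac Hg\,(g\log\beta+\log L)\Big)=O\big(N(J\log N+H\log L)\big)$$

bits. Dividing by $\log N$ gives the claimed number of words.

*Time.* Every stride of a state is at most $H$, so an entry fits in $O(1)$ words and each forwarding step takes constant time. At stride $g$, fewer than $\rho$ descents occur before decoding ends or the height becomes divisible by $\rho g$. Decoding therefore takes $O(\rho J)$ time. A local search performs $O(\log k(1))=O(\log L)$ tests, and each test decodes $O(1)$ entries. ∎

### Proof of Lemma 5.3

*The partitions.* Consider a run of $\mathcal R_g(W)$ formed from blocks of height $h$, and let $P$ be its enclosing aligned interval of height $h+g$. By maximality, $P\not\subseteq W$. The run is thus the union of all height-$h$ blocks in $P\cap W$, and $P$ contains an endpoint of $W$. There are at most two runs per height, so

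$$|\mathcal R_g(W)|\le2(H/g+1).$$

Now let $U\in\mathcal R_{2g}(W)$ be formed at height $h$ inside $P$. A block in $P$ of height at least $h$ lies in $W$ if and only if it lies in $U$. The maximal blocks for stride $g$ that meet $U$ therefore have height $h$ or $h+g$, and they are the same for $U$ as for $W$. They merge only with blocks inside $P$, which also lie in $U$. They form at most one run at height $h+g$ and two at height $h$.

It follows that $U$ has at most three parts, and that the parts of the members of $\mathcal R_{2g}(W)$ are exactly the members of $\mathcal R_g(W)$. A 1-run has fewer than $\beta$ parts.

*Space.* At each height, a rank lies in at most $\beta^{2g}$ different $g$-runs. So the $g$-runs have total size at most $(H+1)\beta^{2g}N$. By (2), Lemma 5.1 applies to each of the $O(\beta)$ links leaving a large $g$-run. Stride $g$ therefore costs

$$O\big(\beta\,(H+1)\beta^{2g}N/t(g)\big)=O(N/L^2)$$

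words, which also covers the cells of these runs and their point location structures. There are $O(\log L)$ strides. Large blocks add $O(NH/k(1))$ words. The total is $O(N)$.

*Correctness.* Every reported plane belongs to a part, and hence to $W$. Let $p^*$ be the winner of $W$ at $q$. It is also the winner of every run or block on the chain of parts that contains it.

Suppose that the algorithm visits $U$ on this chain with cell $\Delta$, and let $U'$ be the next member. In cases (a) and (b), it visits $U'$. In case (c), we have $p^*\in K(\Delta)$ by (1).

- If $p^*$ is heavy, it is in one of the three searched lists, so a lowest plane is reported.
- If $p^*$ is light, take a cell $\Delta'$ of $U'$ whose base contains $q$. By (1), $p^*\in K(\Delta')$, so $\Delta'$ is linked to $\Delta$. The point location succeeds, and $U'$ is visited.

If the chain is followed to its end, then the last block is $\{p^*\}$, or $p^*$ is an entry of the final cell by (1). In either case step 1 reports a lowest plane.

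*Time.* Handling one part of a $g$-run takes $O(\log k(g))$ time. In case (b), this holds because $|U'|\le|U|\le k(g)$. In case (c), we search heavy lists of size at most $C^2k(g)$ and a set of at most $Ck(g)t(g)$ bases.

For $g\ge2$, the $g$-runs of the query have $O(H/g)$ parts in all, since $g\le G\le2H$. Their total cost is

$$\sum_{g=2,4,\dots,G}O\Big(\frac Hg\,(g\log\beta+\log L)\Big)=O(H\log\beta\log L).$$

The 1-runs have $O(\beta H)$ parts. Each costs $O(\log L)$ time and at most one local search. ∎

### Proof of Theorem 5.4

By Lemmas 5.2 and 5.3 and the reduction of Section 3, we obtain

$$O\big(N(J+\log L/\log\beta)\big)\text{ words}\qquad\text{and}\qquad O(\beta\rho JH\log L)\text{ query time}.$$

This time also covers the conversion from labels to ranks.

For the first bound, assume $\eta\le1$ and take $\beta=\rho=\lceil L^{\eta/2}\rceil$. Then $J$ and $\log L/\log\beta$ are $O(1/\eta)$, and $H\log L=O(\eta^{-1}\log N)$. For the second bound, take $\beta=\rho=2$, so that $J=O(\log L)$ and $H\le L$. ∎

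### Proof of Theorem 5.5

Fix a segment $S$ of size $m$ that contains $W$, and write $\Lambda=2^\delta$.

*The ring tree.* Suppose $|X|>2\Lambda^3$. Let $B(z,r)$ be a smallest closed ball that is centered in $X$ and contains at least $|X|/(2\Lambda^3)$ points of $X$. Then $r>0$. The set $X\cap B(z,2r)$ splits into at most $\Lambda^3$ sets of diameter at most $r/2$. By minimality of $r$, it has fewer than $|X|/2$ points.

Among the distances from $z$, the value $r$ occurs, fewer than $m$ lie in $[r,2r]$, and some exceed $2r$. So two consecutive distances satisfy $r\le a\le2r$ and $b-a\ge r/m\ge a/(2m)$. Each child gets at least a $1/(2\Lambda^3)$ fraction of $X$, so the depth is $2^{O(\delta)}\log m$.

Let $x$ be the nearest point of $S$ to $q$. Either $x$ is in the final leaf, or the descent leaves it behind at some node. At that node, in either direction,

$$d(q,x)\ge(b-a)/2\ge a/(4m)\qquad\text{and}\qquad d(q,z)\le a+d(q,x).$$

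Hence $d(q,p)\le5m\,d(q,x)\le5mr^*$.

*The coarse estimate.* Let $u(x,x')$ be the edge length at which Kruskal's algorithm first connects $x$ and $x'$. Then $u\le d\le mu$. The value $u(p,x)$ grows with the height of the lowest common ancestor of $p$ and $x$ in the merge tree. So one of the two points found in step 2, say $y'$, minimizes $u(p,\cdot)$ over $W$. Therefore $d(p,y')\le m\,d(p,q^*)\le m(5m+1)r^*$, and

$$r^*\le R\le11m^2r^*.\tag{3}$$

*Clusters.* By the greedy order, points of $P_s$ are more than $s$ apart, and every point of $S$ is within distance $s$ of $P_s$. So the parent of $x$ is within distance $2r(x)$ and has radius greater than $2r(x)$.

It follows that $P_s$ is closed under taking ancestors, and that the clusters at scale $s$ partition $S$. Every point of $I_s(x)$ is within $2s+s+s/2+\dots=4s$ of $x$. The clusters of $A(s)$ thus contain every point of $S$ within distance $s$ of $q$, and only points within distance $9s$. Consequently,

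$$r^*\le s\ \Longrightarrow\ s\text{ is occupied}\ \Longrightarrow\ r^*\le9s.\tag{4}$$

By packing, $|A(s)|=2^{O(\delta)}$.

We represent a cluster by its center and the number of children it includes. Halving the scale splits off the subtrees of the children with radius in $(s/2,s]$, and each of these is one cluster at scale $s/2$. These children are more than $s/2$ apart and within $2s$ of the center, so a split takes $2^{O(\delta)}$ time. A center in $A(s/2)$ is within $2s$ of the center of its cluster at scale $s$, and $5s/2+2s<5s$. We can therefore obtain $A(s/2)$ by splitting $A(s)$ and discarding distant centers.

*Computing $A(R)$.* The center $x$ of the cluster of $y$ at scale $R$ is the last point at or before $y$ in preorder with radius greater than $R$. We find it in $O(\log m)$ time, using a balanced tree over the preorder whose nodes record a point of maximum radius. We have $d(q,x)\le5R$.

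Every other center in $A(R)$ is at distance in $(R,10R]$ from $x$, and so is a friend of $x$. All friends of $x$ in this distance range have radius greater than $R/10$, so there are $2^{O(\delta)}$ of them. A binary search in the friend list finds them, and one binary search in each center's child list gives its cluster. Thus step 3 takes $2^{O(\delta)}\log m$ time.

*Correctness.* By (3) and (4), the first scale in step 3 is occupied and the last is not. Binary search can keep an occupied left end and an unoccupied right end, so step 4 does not need monotonicity. By (4), it ends with $s_j/2<r^*\le9s_j$. Together with $r^*\le s_0$, this gives $r^*\le\sigma<32r^*$.

So $q^*$ lies in a cluster of $A(\sigma)$. Its final cluster has diameter at most $8\varepsilon\sigma/256<\varepsilon r^*$. The point of $W$ taken from that cluster is a $(1+\varepsilon)$-approximate answer.

*Time.* One query to (F4) finds a point of $W$ in a cluster or shows that there is none. Step 4 makes $2^{O(\delta)}\log\log(4m)$ such queries, which take $2^{O(\delta)}\log m$ time in total. By packing, step 5 creates $M=\varepsilon^{-O(\delta)}$ clusters. Its queries cost $O(M\sqrt{\log m})=O(M^2+\log m)$.

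The first level with $m_i\ge w$ has $m_i\le w^2$, and one of its segments contains $W$. Hence $\log m=O(\log w)$.

*Space.* Charge each pair of friends to its later point $x$ in the greedy order. The earlier friends of $x$ are at least $r(x)$ apart and within $10r(x)$ of $x$. So there are $2^{O(\delta)}m$ pairs.

We store points as offsets in the segment, and each finite radius or ring boundary as a pair of points that realizes it. A segment then takes $2^{O(\delta)}m\log m$ bits. Each rank lies in at most two segments per level, so all levels together take

$$2^{O(\delta)}N\sum_i2^i=2^{O(\delta)}N\log N$$

bits. There are $O(N)$ segments, so we can also afford a pointer to each. ∎

### Proof of Theorem 5.6

At each height there are at most $\mu N$ entries of $O(\log\beta)$ bits. Over $H$ heights, this is $O(\mu N\log N)$ bits. The routers and headers take $O(N+\mu NH/\log N)=O(\mu N)$ words.

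If $q^*$ has a live entry and is retrieved in the child that contains it, then its entry there has the requested tag and becomes live. Under the hypothesis, $q^*$ is therefore reported. All reported points lie in $W$, so the answer is exact.

For the time, fix $q$ and a maximal block of height $h$. The retrieved sets do not depend on the tags. Let $E_i$ be the set of points with a live entry at height $i$. Then $|E_h|\le k$, and $E_i$ depends only on the tags $f_j$ with $j\ge i$.

Condition on these tags. Each $p\in E_i$ makes one request. It can match $p$ itself, and it matches each of the at most $k$ other retrieved points in the child with probability $1/\beta$. Hence

$$\mathbb E|E_{i-1}|\le(1+1/L)\,\mathbb E|E_i|,$$

and $\mathbb E|E_i|\le ek$ at every height. There are $O(\beta L)$ maximal blocks and at most $L$ heights. Each request costs $O(\tau+k\log N)$ time, including duplicate removal. The total is $\tau(k\log N)^{O(1)}$ in expectation. ∎

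### Proof of Theorem 5.7

*The spaces.* Let $D=[N]$, with each point labeled by its rank. For each block $v$ of height $h\ge1$, each offset $o\in[\beta^{h-1}]$, and each $i\in[H]$, choose a permutation $\pi_{v,o,i}$ of $[\beta]$. For each $x\in[\beta]$, create a query $q=(v,o,i,x)$. Its *target* is the $o$-th point of child number $\pi_{v,o,i}(x)$ of $v$. There are $NH^2$ queries. For a data point $p$, set

$$d(q,p)=\begin{cases}1&\text{if }p\text{ is the target of }q,\\ c&\text{if }p\notin v,\\ c+2&\text{otherwise.}\end{cases}$$

Distinct data points are at distance $c+1$. For $p\ne p'$, we have

$$|d(q,p)-d(q,p')|\le c+1\le d(q,p)+d(q,p').$$

Setting $d(q,q')=\min_p\big(d(q,p)+d(q',p)\big)$ for distinct queries therefore gives a metric.

*Part 1.* A singleton is trivial. Otherwise, store $S$ in sorted order, and let $u$ be the smallest block that contains it. A query $(v,o,i,x)$ falls into one of three cases.

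- If $S\not\subseteq v$, then the first or last point of $S$ is outside $v$. It is at distance $c$, and no point is closer than 1, so we return it.
- If $v$ strictly contains $u$, then $S$ lies in one child of $v$. The only possible target in $S$ is the $o$-th point of that child. We return that point if it is in $S$, and any point of $S$ otherwise.
- If $v=u$, we use a table. For each offset $o$ that occurs in $S$, we keep a sorted packed array of the triples $(i,x,\pi_{u,o,i}(x))$ whose target is in $S$. We return the target if it is listed, and any point of $S$ otherwise.

In the last two cases, all non-targets in $S$ are equally far from $q$, so the answer is exact. Each point accounts for $H$ triples of $O(\log\beta)$ bits, which is $O(1)$ words. Binary search answers the query in $O(\log N)$ time.

*Part 2.* Choose the permutations independently and uniformly, and call the collection $\Pi$. Writing $\operatorname{Ent}$ for entropy and using $\beta!\ge(\beta/e)^\beta$, we have

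$$\operatorname{Ent}(\Pi)\ge NH^2\log(\beta/e).$$

Let $M$ be the index, and let $\omega$ be all the random choices of the data structure. For the query $q=(v,o,i,x)$ with window $v$, the target is the only $c$-approximate answer.

Given $M$ and $\omega$, simulate this query for at most $T$ evaluations, answering each one as if the point were not the target. The points whose distance from $q$ was evaluated, together with the output, form a set of size at most $T+1$. The real execution agrees with the simulation until it evaluates the distance from $q$ to the target. So this set contains the target whenever the real execution succeeds, which happens with probability at least $2/3$.

Conditioning on whether the set contains the target gives

$$\operatorname{Ent}(\text{target of }q\mid M,\omega)\le1+\log(T+1)+\tfrac13\log\beta.$$

The targets determine $\Pi$, and $\omega$ is independent of $\Pi$. By subadditivity,

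$$\operatorname{Ent}(M)\ge\operatorname{Ent}(\Pi)-\operatorname{Ent}(\Pi\mid M,\omega)\ge NH^2\Big(\tfrac23\log\beta-\log\big(2e(T+1)\big)\Big)\ge\tfrac13NH^2\log\beta,$$

where the last step uses $2e(T+1)<\beta^{1/3}$. The right side equals $\frac13NH\log N$ bits. Some space in the family therefore requires $\Omega(NH)=\Omega(N\log N/\log T)$ words. ∎
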